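# The indeterminacy of tree-based credal classifiers is computationally universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A credal classifier suspends judgment on the instances for which its data do not single out a class. This paper asks what that set of instances can look like for the tree-augmented naive credal classifier (TANC). With complete instances and two classes, it is described by two precise classifiers. With missing attributes, we show that it can be any set computed by a Boolean circuit, at polynomial cost in the number of attributes. This holds for binary attributes and 200 complete learning units with no zero counts, and it persists when the probability intervals are arbitrarily narrow. It follows that TANC classification is P-complete. It also follows, with no complexity assumption, that reproducing a TANC by a vote of precise tree-augmented classifiers can require exponentially many of them, whatever their trees and rejection thresholds. For binary attributes, both effects depend on arcs whose two probability intervals are nested. Once these weak arcs are pruned, universality is lost and classification can be done efficiently in parallel.

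**Keywords:** Credal classification, credal networks, imprecise Dirichlet model, missing attributes, rejection option, expressive power, P-completeness.

## 1. Introduction

A basic question about a family of classifiers is which decision rules it can express. For Bayesian network classifiers on complete instances the answer is well understood: their decisions are signs of polynomials whose form is dictated by the graph [15, 17]. Credal classifiers take a further decision, namely whether to commit to one class at all. The instances on which they do not commit form their *area of indeterminacy*.

Zaffalon and Fagiuoli [20] obtained the TANC from the tree-augmented naive Bayes classifier (TAN, [6]) by estimating each conditional mass function with the imprecise Dirichlet model (IDM, [19]). They gave a closed formula for complete instances and a propagation algorithm for incomplete ones, and proposed trees as a compromise between expressiveness and cost. They also argued that indeterminacy differs from the rejection option of a precise classifier, because the two react differently to the sample size (see also [4]). That argument concerns learning. It leaves open whether a TANC, once learned, can do anything that a few well-chosen precise TANs cannot.

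This paper shows that it can. Given a Boolean circuit, we build a TANC that suspends judgment exactly on the inputs the circuit accepts (Section 3). The remaining attributes are fixed or missing. Thus, up to polynomial factors, no efficiently computable classifier has a richer area of indeterminacy than a binary credal tree. We deduce that the problem solved by the algorithm of [20] is P-complete (Section 3.3) and that committees of precise TANs are exponentially less succinct than TANCs (Section 4). The proofs are in Appendices A–C.

The closest hardness result for credal trees is due to Mauá, de Campos, Benavoli and Antonucci [14], who proved that posterior inference is NP-hard with ternary variables. A TANC needs only lower and upper probabilities of evidence, which are tractable, and we know of no earlier lower bound for that task. P-completeness is known for Markov decision processes with unboundedly many states [16] and for tropical circuits of bounded width [1]. Our setting is more constrained. There are two states, all operations come from four fixed contingency tables, their nonlinearity may be arbitrarily weak, and the classifier sees only the total probability of the evidence.

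The construction borrows several ideas. Storing the gates of a circuit as digits of one number comes from Karloff and Ruzzo [13]. Describing a conic by repeated reflections comes from Ben-Tal and Nemirovski [2]; see also [12]. Encoding a subset sum in a pair of reciprocal likelihoods appears in [14]. Hrubeš [11] hides general computations in small perturbations of monotone ones. The main new step is Proposition 2, which makes nearly precise intervals perform two reflections at the same scale.

## 2. Methods

### 2.1. The TANC

We consider $n$ binary attributes arranged in a rooted tree, each also a child of the class. Let $\#(\cdot)$ count units in a complete learning set, and let $s>0$ be the IDM parameter. For a class $c$ and an attribute $X$ whose parent has value $u$, the probability of $X=1$ ranges over

$$[l_u,h_u]=\left[\frac{\#(X=1,u,c)}{\#(u,c)+s},\ \frac{\#(X=1,u,c)+s}{\#(u,c)+s}\right]. \tag{1}$$

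For the root, $u$ is omitted. The intervals are separately specified. Given a possibly incomplete instance $\boldsymbol e$, the TANC outputs the undominated classes. By [20, Sect. 3.2], $c'$ dominates $c''$ if and only if

$$Q=\frac{\#(c')\,\underline P(\boldsymbol e|c')}{(\#(c'')+s)\,\overline P(\boldsymbol e|c'')}>1. \tag{2}$$

The node absorption and removal of [20] can be written as follows. Let $\lambda_X(i)$ be zero if $X=i$ contradicts $\boldsymbol e$, and otherwise the product of $\mu_Y(i)$ over the children $Y$ of $X$. The *message* from $X$ to its parent is

$$\mu_X(u)=\min_{p\in[l_u,h_u]}\big[(1-p)\lambda_X(0)+p\lambda_X(1)\big]. \tag{3}$$

At the root, (3) gives $\underline P(\boldsymbol e|c)$. Maxima in place of minima give $\overline P(\boldsymbol e|c)$. The result is monotone and positively homogeneous in each message.

We call an arc *nested* if $(l_1-l_0)(h_1-h_0)<0$ for some class, i.e. if one of its intervals lies strictly inside the other.

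### 2.2. Templates and committees

A *template* assigns the bits of $x\in\{0,1\}^m$ to $m$ distinct binary attributes, and declares each other attribute either missing or fixed at a given value. It produces an instance $\boldsymbol e(x)$ for every $x$.

A *TAN test* is a set of the form

$$\{x:\ \alpha P(c',\boldsymbol e(x))+\beta P(c'',\boldsymbol e(x))>0\},$$

or its complement, where $P$ is a precise two-class TAN and $\alpha,\beta$ are real. The inputs on which a TAN with a rejection threshold answers $c'$ form a TAN test. A *committee* accepts $x$ when at least a given number of its tests contain $x$. Its members may have different trees, attributes and templates.

On complete instances, the numerator and denominator of (2) factorize along the tree, so they are multiples of tree distributions. Each dominance relation is then a single TAN test.

### 2.3. Circuits

Our circuits consist of NAND gates with two inputs. NC is the class of problems solvable in polylogarithmic time with polynomially many processors. Evaluating a NAND circuit is P-complete under NC reductions, and no P-complete problem is in NC unless P = NC [7].

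## 3. Universal TANCs

Fix a rational $s>0$ and an integer $k\ge s$. Constants hidden by $O(\cdot)$ depend only on $s$ and $k$.

THEOREM 1. *Let $f:\{0,1\}^m\to\{0,1\}$ be computed by a circuit with $g$ gates. There are a tree with $n=O((m+g)^3)$ binary attributes, a complete learning set with $100k$ units in each of two classes, and a template, such that on $\boldsymbol e(x)$ the TANC outputs*

$$\{c',c''\}\ \text{ if } f(x)=1,\qquad \{c'\}\ \text{ if } f(x)=0.$$

*All the counts used by the model are at least $k$. Moreover, one can add $O(n^2)$ units of a third class so that the outputs do not change and the undirected tree is the unique Chow–Liu tree of the data.*

The choice $s=k=1$ gives 200 units. Larger $k$ makes all the intervals as narrow as desired.

### 3.1. Learning

Within each class, the counts on an arc are $k$ times one of the following tables. Rows are values of the parent and columns are values of the child.

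$$\mathsf S=\begin{pmatrix}49&1\\1&49\end{pmatrix},\quad \mathsf N=\begin{pmatrix}40&40\\10&10\end{pmatrix},\quad \mathsf R=\begin{pmatrix}45&5\\35&15\end{pmatrix},\quad \mathsf U=\begin{pmatrix}25&25\\25&25\end{pmatrix}.$$

Class $c''$ uses $\mathsf U$ everywhere, so we name an arc after its table in class $c'$. An $\mathsf N$-arc always lies directly below an $\mathsf R$-arc. The node between them has margin $(80k,20k)$ and no other neighbor. Every other node is *balanced*, with margin $(50k,50k)$. Since adjacent margins agree, a learning set with these counts is obtained by filling in one attribute at a time, from the root down.

### 3.2. Classification

In our templates the leaves are observed and the inner nodes are missing. Write $\langle F,G\rangle$ for the pair $(F-G,F+G)$. If $\lambda_X=\langle F,G\rangle$, a row with counts $(n_0,n_1)$ turns (3) into

$$F+\frac{(n_1-n_0)G-s|G|}{n_0+n_1+s}. \tag{4}$$

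Let $w=s/(50k+s)\le 1/51$ and $\theta=48k/(50k+s)\in[16/17,\,0.96)$. An $\mathsf S$-arc acts by

$$\langle F,G\rangle\mapsto\langle F-w|G|,\ \theta G\rangle. \tag{5}$$

An $\mathsf N$-arc is nested. It produces $(F-w_0|G|,F-w_1|G|)$, where $w_0=s/(80k+s)$ and $w_1=s/(20k+s)$, and so it forgets the sign of $G$.

We call *fold* the path made, from the bottom up, of five $\mathsf S$-arcs, an $\mathsf N$-arc and an $\mathsf R$-arc. It acts by

$$\langle F,G\rangle\mapsto(F-W_0|G|,\ F-W_1|G|). \tag{6}$$

Here $W_u=w(1+\theta+\dots+\theta^4)+\theta^5\big(w_0+h_u(w_1-w_0)\big)$, and $h_0<h_1$ are the upper ends of the intervals of $\mathsf R$. Hence $4w<W_0<W_1<1$.

The obstacle to computing with these operations is that each one subtracts a term from $F$. Left uncontrolled, these terms drown the output of the circuit. We therefore keep the message, between steps, equal to a fixed linear image of a point $(\cosh\xi,\sinh\xi)$ on a hyperbola. The number $\xi=\xi(x)$ serves as a register, and the folds act on it as reflections, which preserve the hyperbola. Four reflections evaluate a gate and erase its digit. At the end $\xi$, and with it the lower probability, depends only on $f(x)$. Fixed leaves supply the required constants with sufficient accuracy, and place the threshold in (2) between the two possible values. Appendix A gives the details.

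### 3.3. Classification complexity

The propagation (3) uses $O(n)$ operations on rationals of polynomial length. Appendix B shows that the construction of Theorem 1 can be carried out in NC, which gives the following.

THEOREM 2. *Deciding whether a TANC suspends judgment on an incomplete instance is P-complete under NC reductions. This holds for each fixed $s$ and $k$, with two classes, binary attributes and $200k$ learning units.*

THEOREM 3. *For binary TANCs without nested arcs, classification is in NC.*

## 4. Comparison with precise classifiers

### 4.1. Results

When a TANC outputs a single class, it agrees with the precise TAN built from the relative frequencies, since those lie in the intervals (1). The decision to commit, however, can be far beyond the reach of precise TANs.

THEOREM 4. *For every $m\ge46$ there are a two-class TANC with $O(m^6)$ binary attributes and a template such that the set $\mathcal D\subseteq\{0,1\}^m$ on which the output is $\{c'\}$ has the following properties.*

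*(i) A TAN test whose attributes have at most $M$ values agrees with $\mathcal D$ on at most a fraction $\frac12+(6M+10)2^{-m/(20M+10)}$ of the inputs.*

*(ii) A committee of such tests that accepts exactly $\mathcal D$ has at least $2^{m/(20M+10)}/(12M+22)$ members.*

*(iii) A binary TANC without nested arcs in which $c'$ dominates $c''$ exactly on $\mathcal D$ has at least $2^{m/100}/10$ attributes.*

In (i) and (ii) the precise TANs may have any size and any real parameters. For fixed $M$, the order $2^{\Theta(m)}$ in (ii) is exact. Indeed, for each $x\notin\mathcal D$ choose a TAN within the intervals for which $c'$ is not more probable than $c''$, and require unanimity.

### 4.2. Discussion

On a nested arc, the two conditional relative frequencies of the class concerned differ by at most the length of the wider interval. Such an arc expresses almost no dependence in that class. Zaffalon and Fagiuoli suggested pruning weak arcs to reduce overfitting and caution [20, Sect. 4.3]. Theorems 3 and 4(iii) show that pruning the nested ones also changes the computational nature of the model. Both apply to forests, because a removed arc behaves like an arc with two equal intervals.

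These are worst-case results about exact classification. They do not explain the rates of indeterminacy observed in experiments. In particular, our ratio $Q$ is exponentially close to 1, and the end of Appendix C shows that this cannot be avoided for the set $\mathcal D$.

## 5. Conclusions

Imprecision and missing attributes are each harmless for a tree classifier: with only one of them, dominance is a single TAN test. Together they let a binary tree express any Boolean circuit, however narrow its intervals are. The propagation algorithm for TANCs is therefore inherently sequential unless P = NC, and it cannot be replaced by a small committee of precise models.

Two questions remain. One is whether the same holds for the variant based on the extreme IDM [5], whose intervals are not separately specified. The other is which condition replaces nestedness when attributes have more than two values.

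## Appendix

### A. Correctness proof

Messages are lower messages for $c'$ unless stated otherwise. We first allow *weights*. A weight $y\in\mathbb R$ on a missing balanced node multiplies its $\lambda$ by $(e^{-y},e^{y})$. Proposition 4 will remove the weights.

A node *carries* a pair $(F_0,F_1)$ of positive functions of $x$ if $\lambda(0)/F_0$ and $\lambda(1)/F_1$ are positive constants. A weight sets the ratio of these constants at will. Before using (5) or (6) we always make them equal. To *pass* from one pair to another means to add weights and a path of bounded length above the node, ending in a balanced node that carries the new pair.

PROPOSITION 1. *Suppose that $1/2\le F_1/F_0\le2$ for all $x$, and put $F_t=(1-t)F_0+tF_1$. If $1/4\le\alpha<\beta\le3/4$, we can pass from $(F_0,F_1)$ to $(F_\alpha,F_\beta)$.*

*Proof.* Put $a=49k$. Up to a constant factor, an $\mathsf S$-arc multiplies $\lambda$ by

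$$\begin{pmatrix}a+s&k\\k+s&a\end{pmatrix}\text{ if }\lambda(1)\ge\lambda(0),\qquad \begin{pmatrix}a&k+s\\k&a+s\end{pmatrix}\text{ otherwise.}$$

Make $\lambda$ proportional to $(F_0,rF_1)$. If $r\ge2$ the first matrix applies for all $x$, and if $r\le1/2$ the second does. In both cases the parent carries some $(F_p,F_q)$. Writing $o(t)=t/(1-t)$, we have

$$o(q)=\chi\, o(p),\qquad \chi=\frac{a(a+s)}{k(k+s)}\ge1225. \tag{7}$$

Moreover $o(p)=rk/(a+s)$ in the first case and $o(q)=r(a+s)/k$ in the second. One arc thus reaches every $(p,q)\in(0,1)^2$ that satisfies (7) and has $p\ge1/8$ or $q\le7/8$.

For $p\in[1/8,\alpha]$ define $q$ by (7), so that $q>0.99$. Put $p'=(\alpha-p)/(q-p)$ and $q'=(\beta-p)/(q-p)\le7/8$. The ratio $F_q/F_p$ still lies in $[1/2,2]$. Hence a second arc leads from $(F_p,F_q)$ to $(F_\alpha,F_\beta)$ provided that $o(q')=\chi o(p')$, that is,

$$(\beta-p)(q-\alpha)=\chi(\alpha-p)(q-\beta). \tag{8}$$

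At $p=1/8$ the left side is below 1 and the right side is above 1. At $p=\alpha$ the left side is positive and the right side is zero. A solution lies in between. ∎

The two values of $r$ used here lie between $(\beta-\alpha)/50$ and $150$.

Let $v=(\sigma,\delta)$ be a function of $x$. A node *carries $v$ on $[t_0,t_1]$* if it carries $(\sigma-t_0\delta,\ \sigma-t_1\delta)$ in either order. Under its hypothesis on the ratio, Proposition 1 lets us *narrow* the interval to any nondegenerate subinterval of its middle half. Define

$$H(z)=(\cosh z,\sinh z),\qquad v^a=(\sigma^a,\delta^a)=(\sigma\cosh a-\delta\sinh a,\ \delta\cosh a-\sigma\sinh a).$$

Then $H(z)^a=H(z-a)$, and

$$\sigma^a-t\delta^a=(\cosh a+t\sinh a)\,(\sigma-\varphi_a(t)\delta),\qquad \varphi_a(t)=\frac{t+\tanh a}{1+t\tanh a}.$$

So, for $I\subseteq[-1,1]$, carrying $v^a$ on $I$ is the same as carrying $v$ on $\varphi_a(I)$. Near zero, $\varphi_a(t)=a+t+O(|a|^3+|t|^3)$, and $\varphi_a^{-1}=\varphi_{-a}$.

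For $D,D'>0$ define the *zigzag*

$$Z_{D,D'}(\xi)=\begin{cases}-D-\xi&\text{if }\xi<-D/2,\\ \xi&\text{if }-D/2\le\xi\le D'/2,\\ D'-\xi&\text{if }\xi>D'/2.\end{cases}$$

PROPOSITION 2. *There are constants $K\ge1$ and $\eta>0$ such that the following holds for all sufficiently small $D>0$. If $D\le D'\le1.1D$ and $|\xi(x)|\le1.1D$ for all $x$, we can pass from $H(\xi)$ on $[-KD,KD]$ to $H(Z_{D,D'}(\xi))$ on $[-\eta D,\eta D]$.*

*Proof.* Put $d=D/2$, $z=\xi+d$, $a=d+D'/2\in[2d,2.1d]$ and $z'=a-|z-a|$. Since $z\le3.2d$, we have $z'>0$ whenever $z>a$. Checking the three cases gives $Z_{D,D'}(\xi)=|z'|-d$. We must therefore reflect at $a$ and then at $0$.

Let $W=(W_0+W_1)/2$ and $\kappa=(W_1-W_0)/2$, and set

$$K=\frac2w,\quad \eta=\frac{\kappa^2}{50},\quad R_3=\frac{\kappa d}{10},\quad \gamma=d-WR_3,\quad R_1=\frac\gamma w,\quad R_2=\frac{a-\gamma}{W}.$$

Then $0.95d\le\gamma\le d$, $d\le a-\gamma\le1.15d$ and $R_2\ge d$. All the functions carried below are $1+O(d^2)$, so narrowing is available. We write $\approx$ when endpoints agree up to $O(d^3)$. Every inclusion below holds with a slack of order $d$, which absorbs these errors.

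*Step 1.* We start with $H(z)$ on an interval $\approx[d-2Kd,d+2Kd]$. Narrow it to $[-R_1,R_1]$ and apply an $\mathsf S$-arc. By (5), the result is $\cosh z-\gamma|\sinh z|\mp\theta R_1\sinh z$. This is

$$v(z)=\big(\cosh z-\gamma(|\sinh z|-\sinh z),\ \sinh z\big)\quad\text{on}\quad[\gamma-\theta R_1,\gamma+\theta R_1].$$

Note that $v(z)=H(z)$ for $z\ge0$. This step makes most of the subtraction needed by the reflection at $0$ in advance, while the interval is still wide.

*Step 2.* Narrow to $\varphi_a([-R_2,R_2])\approx[a-R_2,a+R_2]$. This is allowed because $W>4w$ gives

$$a-\gamma+R_2\le1.15d\left(1+\frac1{4w}\right)<\frac{0.32\,d}w,\qquad\text{while}\qquad\frac{\theta R_1}2>\frac{0.44\,d}w.$$

The node now carries $\sigma^a\mp R_2\delta^a$, where $(\sigma,\delta)=v(z)$. We claim that $(\sigma^a,-|\delta^a|)=v(z')^a$. For $z\ge0$ both sides equal $H(-|z-a|)$. For $z<0$ we have $z'=z$, and $\delta^a<0$ because $\delta<0<\sigma$.

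By (6), a fold therefore yields $v(z')^a$ on $[-W_1R_2,-W_0R_2]$. This is $v(z')$ on an interval $\approx[\gamma-\kappa R_2,\gamma+\kappa R_2]$.

*Step 3.* Narrow to $[\gamma-R_3,\gamma+R_3]$. The node carries $\cosh z'-\gamma|\sinh z'|\mp R_3\sinh z'$. A fold yields

$$\cosh z'-(\gamma+W_uR_3)|\sinh z'|,\qquad u=0,1.$$

This is $H(|z'|)$ on $[d-\kappa R_3,d+\kappa R_3]$, hence $H(|z'|-d)$ on an interval $\approx[-\kappa R_3,\kappa R_3]$. Since $\eta D=0.4\kappa R_3$, a last narrowing completes the proof. ∎

By adding $m+1$ gates, we may assume that every input feeds a gate, that $m\le g$, and that the last gate computes $1-f$. Number the gates in topological order.

PROPOSITION 3. *Let $B$ be a sufficiently large integer constant and $E=B^{-2g-1}$. There is a weighted tree with $O(g)$ nodes and weights of magnitude $O(g)$, whose leaves are the $m$ inputs and whose root value is $\Lambda\pi(x)$. Here $\Lambda>0$ does not depend on $x$, $\pi(x)=1$ if $f(x)=1$, and $1+E^2/4\le\pi(x)\le2$ if $f(x)=0$.*

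*Proof.* Take $B\ge\max(100,2K/\eta)$ and $D_i=B^{-i}$. Put $E_j=D_{2j-1}+D_{2j}$ for $j\le g$, and $E_{g+1}=E$.

At *stage* $i$, give the inputs and the gates before $i$ their true values, and give all other gates the provisional value 1. For $j\le g$, let $\tau_j^i\in\{-1,0,1\}$ be the sum of the two values feeding gate $j$, minus 1. Let $\tau^i_{g+1}$ be the value of gate $g$. The register is

$$\xi_i=\sum_{j=i}^{g+1}\tau_j^iE_j.$$

For an input or gate $h$, let $\nu_h$ be the sum of $E_j$ over the gates $j$ that it feeds, with multiplicity. For the last gate put $\nu_g=E$. Then $\xi_1$ is a constant plus $\sum_h\nu_hx_h$, summed over the inputs, and $\xi_{g+1}=(1-f(x))E$.

*Inputs.* An observed leaf has $\lambda=\frac12\langle1,\pm1\rangle$, with the upper sign for the value 1. By (5), a path of $j$ $\mathsf S$-arcs above it delivers

$$\tfrac12\big\langle1-w(1+\dots+\theta^{j-1}),\ \pm\theta^j\big\rangle=\Gamma_j\,(e^{\mp\varepsilon_j},e^{\pm\varepsilon_j}), \tag{9}$$

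which defines $\Gamma_j\in[1/51,1]$ and $\varepsilon_j>0$. Since $w/(1-\theta)\le1/3$, we have $\tanh\varepsilon_{40}\le\frac32\theta^{40}<\frac13$. For large $B$, Proposition 1 thus leads from a path of length 40 above input $h$ to $\langle1,\pm\tanh(\nu_h/2)\rangle$.

Identify the top nodes of these $m$ paths. The messages multiply, so the common node carries $(e^{-\xi_1},e^{\xi_1})$, which is $H(\xi_1)$ on $[-1,1]$. As $|\xi_1|\le1/(B-1)$, we may narrow to $[-KD_1,KD_1]$.

*Gates.* Write $\xi_j=\tau E_j+\rho$ with $\tau=\tau_j^j$. Gate $j$ has value 0 exactly when $\tau=1$. Hence $\xi_{j+1}=\rho-\nu_j$ if $\tau=1$, and $\xi_{j+1}=\rho$ otherwise. Each of $|\rho|$, $|\xi_{j+1}|$ and $\nu_j/2$ is at most $D_{2j}/(B-1)$.

The zigzag with $D=D_{2j-1}$ and $D'=D+\nu_j$ therefore sends $\xi_j$ to

$$-D_{2j}-\xi_{j+1},\qquad \xi_{j+1},\qquad D_{2j}-\xi_{j+1}$$

for $\tau=1,0,-1$, respectively. The zigzag with $D=D'=D_{2j}$ sends all three to $\xi_{j+1}$. Proposition 2 applies to both. Consecutive zigzags are joined by a narrowing, since $K/B\le\eta/2$.

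*Output.* After the last gate, narrow to $[-E/4,E/4]$, equalize the two constants, and make this node the root. By (4), its value is a constant $\Lambda$ times

$$\pi(x)=\cosh\xi_{g+1}-\frac{s}{100k+s}\cdot\frac E4\,\sinh\xi_{g+1},$$

which has the stated values.

Finally, every narrowing has $\beta-\alpha\ge2^{-O(g)}$. Each arc of Proposition 1 leaves two constants of bounded ratio, and each change of center alters that ratio by a bounded factor. The common node collects $m$ such ratios. So all the weights have magnitude $O(g)$. ∎

We now replace weights by fixed leaves, using signed expansions with constant gain as in the CORDIC method [18]. An *$(L,b)$-fan* consists of paths of $\mathsf S$-arcs that hang from one node and end in fixed leaves. It has $2L$ paths of length one, and a further $2C$ paths of each length up to $Cb$, for a constant $C$. By (9), it multiplies $\lambda$ by $\Gamma(e^{-y'},e^{y'})$, where $y'=\sum\pm\varepsilon_j$. The gain $\Gamma=\prod\Gamma_j$ does not depend on the values of the leaves.

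PROPOSITION 4. *For a suitable $C$ and every $|y|\le L\log49$, the leaves of an $(L,b)$-fan can be fixed so that $|y'-y|\le2^{-b}$. Their values can be found in $O(\log b)$ rounds of parallel arithmetic.*

*Proof.* A pair of paths of length $j$ contributes $0$ or $\pm2\varepsilon_j$, as we choose. From (9), $\varepsilon_1=\log7$ and $\varepsilon_j=A\theta^j+O(\theta^{2j})$ for a rational $A\ge1$.

Let $J_0$ be a large constant. The paths of length one leave a residual of magnitude at most $\log7$. A bounded number of paths of one suitable length reduce it to at most $\theta^{J_0}$.

Suppose that the residual $t$ satisfies $|t|\le\theta^J$ with $J\ge J_0$. Write $\theta=p/q$ with positive integers $p,q$. For $J\le j\le2J$ put

$$M_j=p\left\lfloor\frac{t}{2Ap\,\theta^j}\right\rfloor,\qquad n_J=M_J,\qquad n_j=M_j-M_{j-1}/\theta\quad(j>J).$$

The $n_j$ are integers of magnitude at most $p+q$, and $\sum_jn_j\theta^j=M_{2J}\theta^{2J}$. Hence

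$$t-2\sum_j n_j\varepsilon_j=O(\theta^{2J}).$$

Its magnitude is at most $\theta^{\lceil3J/2\rceil}$ if $J_0$ is large. The argument also works when the $M_j$ are computed from a rational within $\theta^{2J}$ of $t$.

Repeat with $\lceil3J/2\rceil$ in place of $J$ until $\theta^J\le2^{-b}$. Each length is used in at most two rounds, and all lengths are $O(b)$. ∎

*Proof of Theorem 1 (two classes).* In class $c''$, every leaf sends the constant upper message $\omega=(25k+s)/(50k+s)$, and constant pairs cross arcs unchanged. Thus $\overline P(\boldsymbol e(x)|c'')=\omega^\ell$, where $\ell$ is the number of leaves.

Replace each weight in Proposition 3 by an $(L,b)$-fan with $L,b=O(g)$. By monotonicity and homogeneity, each replacement multiplies the root value by the gain of the fan and by a factor between $\exp(-2^{-b})$ and $\exp(2^{-b})$. For a suitable $b=O(g)$ we obtain

$$|\log Q(x)-\log\pi(x)-\log\Lambda'|\le E^2/100.$$

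Here $\Lambda'$ is the product of $\Lambda$, the gains, $\omega^{-\ell}$ and $100k/(100k+s)$. There are $O(g^2)$ leaves and the weights have total magnitude $O(g^2)$, so $|\log\Lambda'|=O(g^2)$.

Attach one more missing node to the root by a $\mathsf U$-arc, and hang from it an $(L',b)$-fan with $\ell'$ leaves. This multiplies $Q$ by $\psi(y')$, where

$$\psi(y)=\Gamma\omega^{-\ell'}(\cosh y-w|\sinh y|).$$

We have $\Gamma\omega^{-\ell'}=(\Gamma_1/\omega)^{2L'}e^{\pm O(b)}$ and $\Gamma_1/\omega=7k/(25k+s)\in[0.26,0.28]$. Therefore

$$\psi(0)\le0.28^{2L'}e^{O(b)},\qquad \psi(L'\log49)\ge1.8^{2L'}e^{-O(b)}.$$

For some $L'=O(g^2)$ there is then a $y\in[0,L'\log49]$ with $\Lambda'\psi(y)=\exp(-E^2/10)$. Approximate it by Proposition 4. Since $\log\psi$ is 1-Lipschitz, the final ratio satisfies

$$|\log Q(x)-\log\pi(x)+E^2/10|\le E^2/50.$$

If $f(x)=0$, then $\log\pi(x)\ge E^2/5$, so $Q>1$ and $c'$ dominates $c''$. If $f(x)=1$, then $\exp(-E^2)<Q<1$. Dominance of $c''$ over $c'$ would force $Q<(100k/(100k+s))^2$, which is excluded for large $B$. Both classes are then output.

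The tree has $O(g)$ fans with $O(g^2)$ nodes each. ∎

### B. Learning the tree and computing the reduction

*Proof of Theorem 1 (third class).* The Chow–Liu procedure for TANs [3, 6] returns a maximum spanning tree for the scores $\sum_c\#(c)I_c$. Here $I_c$ is the empirical mutual information of two attributes in class $c$. The first two classes contribute between $0$ and $200k\log2<139k$ to each score.

*Mark* one value of each attribute, choosing the observed value for the fixed leaves. Let $\Delta=10^8n$ and $T=100\Delta^2$. Form $T$ units as follows:

- for each arc, one unit in which only its two ends are marked;
- for each attribute, enough units in which only that attribute is marked to bring its marked count to $\Delta$;
- units with nothing marked for the remainder.

The third class $c'''$ consists of $100k$ copies of these units.

For any two attributes, $T I_{c'''}$ is the sum over the four cells of the nonnegative terms $o\log(o/\hat o)-o+\hat o$. Here $o$ is the count among the $T$ units and $\hat o$ is its expected value under independence. For adjacent attributes, the doubly marked cell has $o=1$ and $\hat o=1/100$, so $TI_{c'''}>3$. For the other pairs, the chi-squared bound gives $TI_{c'''}\le T\Delta^2/(T-\Delta)^2\le1/25$. Arcs thus score more than $300k$ and other pairs less than $143k$. Our tree is the unique optimum.

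Let $\ell_0\ge\max(m,6)$ be the number of fixed leaves. In class $c'''$ a marked value has upper probability at most $2/\Delta$, whatever the parent. Hence $\overline P(\boldsymbol e|c''')\le(2/\Delta)^{\ell_0}$, while $\underline P(\boldsymbol e|c')\ge51^{-2\ell_0}$. Since

$$101\Delta^2(2\cdot51^2/\Delta)^{\ell_0}\le101/\Delta<1,$$

$c'$ always dominates $c'''$. By (2), the comparisons between $c'$ and $c''$ are unchanged. By transitivity, $c'''$ can dominate $c''$ only when $c'$ does. So the outputs are the same. ∎

*Proof of Theorem 2.* Membership in P was noted in Section 3.3. For hardness we reduce from circuit evaluation, and must compute the two-class construction in NC.

Iterated sums, iterated products and division are in NC [10]. By power series, so are $\exp$, $\log$ and square roots to polynomially many bits, on the ranges used here.

The shape of the tree and its tables are explicit. The learning set is explicit too. All nodes of the two-class construction have one of two margins, so a fixed rule for each table maps the parent's column to the child's. There are boundedly many possible columns, and these maps can be composed in parallel.

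It remains to compute the fixed values. After each weight, the message is a prescribed pair times a scalar. The next weight, and the factor by which the scalar changes, depend only on the parameters of the adjacent steps. Each is given by a formula of bounded size in the $D_i$ and $\nu_h$, except that the common node combines $m$ such formulas.

Only two kinds of equation must be solved. Equation (8), cleared of its denominator, is a quadratic in $p$ with leading coefficient $(\chi-1)(\chi+\alpha-\chi\beta)\ge1$. The equation for the last $y$ is a quadratic in $e^y$. In both cases we take the larger root. All divisors and arguments of logarithms lie between $2^{-O(g^2)}$ and $2^{O(g^2)}$, so polynomial precision suffices.

Thus the weights and the product $\Lambda'$ can be approximated in parallel, and Proposition 4 gives the values of the leaves. ∎

### C. Pruned trees and lower bounds

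PROPOSITION 5. *In a binary TANC without nested arcs, take an upward path of $j$ nodes and fix all messages that enter it from the side. Multiply $\lambda$ at its bottom by a variable pair $a\ge0$. The lower message leaving the path is a piecewise linear function of $a$ with at most $j+1$ sectors of linearity. The same holds for the upper message.*

*Proof.* By continuity we may assume $a>0$. By monotonicity and homogeneity, whether a component of a message vanishes does not then depend on $a$. Once a component vanishes, the rest of the propagation is linear in the other one.

Before that point, each node rescales the pair and applies one of two matrices, according to whether $\lambda(1)/\lambda(0)$ exceeds 1. Their determinants $l_1-l_0$ and $h_1-h_0$ do not have opposite signs, so the outgoing ratio is a monotone function of the incoming one. Every ratio along the path is therefore monotone in $a(1)/a(0)$, and each node switches matrices at most once. ∎

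*Proof of Theorem 3.* Join each inner node to a child with the largest subtree. This splits the tree into paths, and any route from a leaf to the root meets $O(\log n)$ of them. Process the paths in that many phases.

Within a path, compose the maps of the nodes along a balanced binary tree. To compose two maps, examine all pairs of sectors in parallel, discard the empty ones, and merge adjacent sectors with equal matrices. By Proposition 5 at most $n+1$ sectors remain. Each matrix is a product of local matrices, and each boundary is a ray on which two such products agree. All numbers therefore have polynomial length. ∎

For Theorem 4, call a split $x=(y,z)$ of the bits *even* if both blocks have at least $m/3$ bits. For $m\ge46$ there is a graph on the bits whose adjacency matrix across every even split has rank above $m/5$ over $\mathrm{GF}(2)$. Indeed, such a matrix has at least $2m^2/9$ entries, and at most $2^{m^2/5}$ matrices of its shape have rank at most $m/5$. A random graph thus fails with probability at most $2^{m-m^2/45}<1$.

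Let $f(x)$ be the sum modulo 2 of $x_ix_j$ over the edges of this graph. It has a circuit of size $O(m^2)$, so Theorem 1 gives a TANC with $\mathcal D=f^{-1}(0)$.

Across a split of rank $r$, the matrix $(-1)^{f(y,z)}$ is, up to signs of rows and columns, a Hadamard matrix with repeated rows and columns. Its spectral norm is $2^{(m-r)/2}$. Put $\operatorname{cor}(S)=|\mathbb E[(-1)^f1_S]|$, with $x$ uniform. We obtain Lindsey's bound for every product set of an even split:

$$\operatorname{cor}(Y\times Z)\le2^{-m/10}. \tag{10}$$

In particular, $\operatorname{cor}(\mathcal D)=\Pr(f=0)\ge1/4$.

PROPOSITION 6. *For an even split, let $S=\{(y,z):a(y)\cdot b_j(z)>0\text{ for all }j\le J\}$, where the vectors lie in $\mathbb R^r$. Then $\operatorname{cor}(S)\le(6J+3r+3)\,2^{-m/(10r+10)}$.*

*Proof.* We use Haussler's theorem [9]: under any probability measure and for $0<\epsilon\le1$, a family of sets of VC dimension at most $r$ has a subfamily of size at most $e(r+1)(2e/\epsilon)^r$ that approximates every member within measure $\epsilon$.

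Apply it to the sets $\{(z,j):a(y)\cdot b_j(z)>0\}$, indexed by $y$, with the uniform measure. They are defined by homogeneous half-spaces, so their VC dimension is at most $r$. Replacing each $y$ by its representative changes $S$ on measure at most $J\epsilon$. The new set is a disjoint union of product sets, one for each representative. By (10),

$$\operatorname{cor}(S)\le J\epsilon+e(r+1)(2e/\epsilon)^r\,2^{-m/10}.$$

Take $\epsilon=2e\cdot2^{-m/(10r+10)}$. If this exceeds 1, the claim is trivial. ∎

*Proof of Theorem 4.* Given any tree and template, choose a lowest node $X$ whose subtree contains at least $m/3$ inputs. Collect subtrees of its children, and $X$ itself if needed, until they contain at least $m/3$ inputs. They then contain at most $2m/3$, and these form the block $y$ of an even split. For each class, $y$ enters the propagation only through one vector that multiplies $\lambda_X$.

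In a precise TAN, $P(c,\boldsymbol e)$ is linear in that vector. Proposition 6 applies with $r=2M$ and $J=1$. Put $\zeta=2^{-m/(20M+10)}$. Using (10) for the whole cube to handle complements, every TAN test has $\operatorname{cor}(S)\le(6M+10)\zeta$. Its agreement with $\mathcal D$ differs from $1/2$ by at most the average of $\operatorname{cor}(S)$ and $\operatorname{cor}(S^{\mathrm c})$. This proves (i).

For (ii) we use the discriminator argument of [8]. Suppose that $\mathcal D$ is the set on which at least $t_0$ of the tests $S_1,\dots,S_t$ hold, where $1\le t_0\le t$. Then

$$\frac12\le\mathbb E\Big[(-1)^f\Big(\sum_i1_{S_i}-t_0+\frac12\Big)\Big]\le t(6M+11)\zeta.$$

For (iii), fix $z$. The numerator of (2) is concave in the pair contributed by $y$, so by Proposition 5 it is the minimum of at most $n+1$ linear forms. Likewise the denominator is the maximum of at most $n+1$ linear forms in a second pair. Proposition 6 applies with $r=4$ and $J=(n+1)^2$, and gives

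$$\tfrac14\le\big(6(n+1)^2+15\big)2^{-m/50}\le25n^2\,2^{-m/50}.\qquad∎$$

Finally, we justify the remark on precision in Section 4.2. Suppose that a binary TANC with all lower conditional probabilities at least $1/51$ realizes $\mathcal D$ with $|\log Q|\ge\epsilon$ everywhere, where $0<\epsilon\le1$. The four numbers contributed by $y$ lie in $\{0\}\cup[51^{-n},1]$. Group the values of $y$ by rounding the logarithms of the nonzero numbers to multiples of $\epsilon/2$. Within a group, $\log Q$ varies by at most $\epsilon$ for each $z$, so its sign is constant. Thus $\mathcal D$ is a disjoint union of $O((n/\epsilon)^4)$ product sets, and (10) forces $\epsilon=O(n2^{-m/40})$.
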